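# The Limit Law of the Forecast Horizon in Lot Sizing with Random Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the limiting distribution of the minimal forecast horizon in the undiscounted Wagner–Whitin model with constant setup and holding costs, as the setup cost tends to infinity. Demands are independent draws from a fixed nondegenerate law with an exponential moment. If $T$ is the economic order interval, the horizon divided by $T^{4/3}/\sqrt{\ln T}$ converges in distribution to $c/|Z|$, where $Z$ is standard normal. The constant $c$ depends on the demand law only through its coefficient of variation. The proof shows that optimal plans, read backward on a logarithmic time scale, coalesce like Brownian motions. A classical stopping test obeys the same law. We apply the result to production planning and equipment replacement.

## 1 Introduction

A planner who must commit to a first decision wants to know how much of the future has to be forecast. Lortz, Dolinskaya, Ghate and Smith [13] showed, for a class of discounted problems with a reachability property, that a finite forecast suffices exactly when the optimal solutions coalesce. Their criterion leads to a quantitative question: how long does coalescence take?

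We answer this question for the undiscounted form of their basic application, the dynamic lot size model. Let $K$ be the setup cost and $h$ the holding cost. Let the demands be i.i.d. with mean $\mu$, variance $\sigma^2>0$ and an exponential moment, and put $T=\sqrt{2K/(h\mu)}$. We prove that, as $K\to\infty$, the minimal forecast horizon $N^*$ satisfies

$$
\frac{N^*}{\Lambda}\Longrightarrow\frac1{|Z|},\qquad 
\Lambda=\sqrt{\frac{3}{4\kappa}}\,\Big(\frac{\mu}{\sigma}\Big)^{2/3}\frac{T^{4/3}}{\sqrt{\ln T}} .\tag{1}
$$

Here $Z$ is standard normal and $\kappa>0$ is a universal constant, the ground state energy constant of a curve in a Brownian potential (Section 2.2). Integer demands, which produce ties among optimal plans, are allowed.

The mechanism is as follows. Moving an end of study that lies $n$ cycles ahead changes the average cycle length over a range of width $T/n$. Follow the two extreme plans back toward the present. Each time the number of remaining cycles is halved, the average cycle length of each plan receives a random change of order $\Delta=(\sigma T/\mu)^{2/3}$. These changes are nearly independent until the plans meet. The first decision is therefore settled when two Brownian motions, started $T/(n\Delta)$ apart, meet within a time proportional to $\ln n$. The reflection principle then gives (1).

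### 1.1 Related Work

Horizon results for lot sizing begin with Wagner and Whitin [16]; see [3] for a bibliography. Lundin and Morton [14] and Chand and Morton [4] developed stopping tests based on regeneration sets. Algorithm 5.1 below is a test of this kind, as is the algorithm of [13]. Federgruen and Tzur [9] detect minimal forecast horizons efficiently, and found numerically that they tend to contain few orders. For constant initial demand, Chand, Sethi and Proth [5] bound the horizon without discounting. Chand, Sethi and Sorger [6] obtain the sharp bound $m(m+1)$ with discounting, where $m$ is the number of periods covered by the economic order quantity. We know of no earlier limit law for the horizon under random demand.

We use two results on curves in a Brownian potential: the energy asymptotics of Otto, Palmieri and Wagner [15], and the height bound of Dembin, Elboim and Peled [7]. Shear invariance, ordering of minimizers and decomposition by dyadic scales also come from those papers. Our contribution to that model is the coalescence law of Section 3. Coalescing Brownian motions were studied by Arratia [2], and minimizers of random actions in the context of the Burgers equation by E, Khanin, Mazel and Sinai [8]. The ordering of production plans is the Monge property used in [1]. The count in Lemma 4.4 is a random walk analogue of the vertex count in [10].

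### 1.2 Paper Outline

Section 2 states the problem, the assumptions and the results we quote. Section 3 proves coalescence in the Brownian model, and Section 4 transfers it to production plans. Section 5 gives the solution procedure and proves (1). Section 6 treats the applications, and Section 7 concludes.

## 2 Notation and Problem Statement

Demand $d_u\ge0$ must be met in period $u=0,1,\dots$, without backlogging. By the zero-inventory property [16], it suffices to consider *plans* $s=t_0\le t_1\le\dots\le t_m=t$. Such a plan has $m$ *cycles* of lengths $\ell_i=t_i-t_{i-1}$, and its cost is $\sum_i c(t_{i-1},t_i)$, where

$$c(s,t)=K+h\sum_{u=s}^{t-1}(u-s)d_u .$$

The setup in the initial period is always charged. Let $F_m(s,t)$ be the least cost of an $m$-cycle plan from $s$ to $t$, and call a plan that attains it *$m$-optimal*. A plan from $0$ to $t$ is *optimal for horizon $t$* if its cost is least over all $m$. Its $t_1$ is then an *optimal first decision*. Pieces of optimal plans are optimal between their endpoints.

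**Definition 2.1.** We call $N$ a *forecast horizon* if some $x$ is an optimal first decision for every horizon $t\ge N$ and every nonnegative demand sequence that agrees with $d_0,\dots,d_{N-1}$. We call $N$ a *solution horizon* if this holds for the actual demand sequence. The least such values are $N^*$ and $N^\circ$, so $N^\circ\le N^*\le\infty$.

### 2.1 Key Assumptions

**Assumption 2.1.** The demands are i.i.d. and nonnegative, with mean $\mu$ and variance $\sigma^2>0$, and $\mathbb E e^{ad_0}<\infty$ for some $a>0$.

**Assumption 2.2.** The demand law and $h>0$ are fixed, and $K\to\infty$.

In the proofs we choose units with $\mu=h=1$, so that $K=T^2/2$. Constants $C,c>0$ may depend on the demand law and on parameters that are held fixed. Put

$$D(v)=\sum_{u<v}d_u,\quad S(v)=D(v)-v,\quad \Delta=(\sigma T)^{2/3},\quad L=T/\Delta,\quad k=\lfloor\log_2L\rfloor .$$

Summation by parts shows that a plan from $s$ to $t$ costs

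$$
(T-\tfrac12)(t-s)+\tfrac12\sum_i(\ell_i-T)^2+X,\qquad X=\sum_i\ell_iS(t_i)-\sum_{s<v\le t}S(v).\tag{2}
$$

Moving a setup from $x$ to $x'$, between neighboring setups $s$ and $y$, changes the cost by

$$(x-s)\big(D(x')-D(x)\big)-(x'-x)\big(D(y)-D(x')\big).\tag{3}$$

**Remark 2.1.** For $s\le s'\le t\le t'$,
$$c(s,t')+c(s',t)-c(s,t)-c(s',t')=(s'-s)(D(t')-D(t))\ge0 .$$
Hence, if two $m$-optimal plans have ordered endpoints, their coordinatewise minimum and maximum are $m$-optimal. In particular there is an *earliest* $m$-optimal plan between given endpoints. It is nondecreasing in the endpoints, and its pieces are earliest.

### 2.2 Curves in a Brownian Potential

Let $B_1,B_2,\dots$ be independent two-sided standard Brownian motions. For a real path $g=(g_m,\dots,g_n)$ define

$$Q(g)=\tfrac12\sum_{m<i\le n}(g_i-g_{i-1})^2,\qquad H(g)=Q(g)+\sum_{m<i<n}B_i(g_i).$$

A *minimizer* minimizes $H$ given its endpoints. For fixed endpoints it is almost surely unique [7, Proposition 1.1], and it has moments of all orders. When a choice is needed we take the largest minimizer. We use four facts.

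**(B1) Ordering.** We have $H(g\wedge g')+H(g\vee g')\le H(g)+H(g')$. Thus two minimizers with ordered endpoints are ordered if either is unique, and the largest minimizer is monotone in its endpoints.

**(B2) Shear.** For deterministic $\varphi$, the family $B_i(\varphi_i+\cdot)-B_i(\varphi_i)$ has the law of $(B_i)$. Hence adding a linear function of $i$ to the endpoints adds it, in joint law, to the minimizers. A minimizer with zero endpoints has a symmetric law.

**(B3) Height** [7, Theorem 1.2]. For even $n$, the minimizer from $(0,0)$ to $(n,0)$ satisfies $\mathbb P(\max_i|g_i|\ge tn)\le Ce^{-ct^3}$ for all $t>0$. (The case $n=2$ is elementary.)

**(B4) Energy** [15, Theorem 2]. Let $H_n$ be the energy of that minimizer. There is a constant $\kappa>0$ such that, along powers of two, $H_n/(n\ln n)\to-\kappa$ in the Orlicz norm associated with $\exp(|x|^{3/2})$. In particular, for such $n\ge 2$,
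$$\Omega_n:=-\mathbb EH_n\sim\kappa\, n\ln n,\qquad \mathbb P(H_n<-tn\ln n)\le Ce^{-ct^{3/2}} .$$
We use the notation $\Omega_n$ for other $n$ as well.

## 3 Coalescence in the Brownian Model

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(k^{-A})$ for every $A$, uniformly in its parameters. Polynomially many such events in $k$ hold simultaneously w.o.p. Put
$$q=\lceil(\ln k)^2\rceil,\qquad \eta=(\ln k)^4 .$$

The *direction* of a path at *level* $a$ is $g_{2^a}/2^a$. For $0\le a<b\le k$ define two random maps.

- $\Psi_{a,b}(\theta)$ is the direction at level $a$ of the minimizer from $(0,0)$ to $(2^b,2^b\theta)$.
- $\Phi_{a,b}(\theta)$ is the direction at level $\min(a+q,b)$ of the minimizer from $(2^a,2^a\theta)$ to $(2^b,2^b\theta)$.

Both maps are nondecreasing. By (B2), $\Phi_{a,b}(\theta)-\theta$ has a symmetric law that does not depend on $\theta$. The advantage of $\Phi_{a,b}$ is that it involves only the $B_i$ with $2^a<i<2^b$.

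**Lemma 3.1.**

(a) *W.o.p., for all $a<b\le k$ and $|\theta|\le k^4$, every minimizer from $(0,0)$ to $(2^b,2^b\theta)$ satisfies $|g_i/i-\theta|\le(b-a)\ln k$ for $2^a\le i\le2^b$.*

(b) *The variable $\Phi_{a,b}(0)$ has $L^p$ norm at most $C_pk^2$. So does $\max_i|g_i/i|$ for the minimizer from $(0,0)$ to $(n,0)$, when $n\le2^k$ is even.*

(c) *For fixed $a,b,\theta$, w.o.p. $|\Psi_{a,b}(\theta)-\Phi_{a,b}(\theta)|\le\eta/2$.*

*Proof.* Let $t\ge\ln k$. By (B2) and (B3), the following holds outside an event of probability $Ck^5te^{-ct^3}$. For every power of two $n\le2^k$ and every integer $|\theta|\le k^4+3kt$, the minimizer from the origin to $(n,n\theta)$ has $|g_i/i-\theta|\le t-1$ for $n/2\le i\le n$. By (B1), the same holds with $t$ in place of $t-1$ for the real $\theta$ between these integers. Applying this successively to initial pieces gives $|g_i/i-\theta|\le(b-a)t$ whenever $|\theta|\le k^4+kt$. Taking $t=\ln k$ proves (a).

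On the same event, the path that defines $\Phi_{a,b}(0)$ lies between the minimizers from the origin with $\theta=\pm kt$. Thus $|\Phi_{a,b}(0)|\le2kt$. For the minimizer to $(n,0)$, use (B3) down to level $\lfloor\log_2n\rfloor$ and the preceding bound below that level. Integrating over $t$ proves (b).

For (c), take $\theta=0$ by (B2). If $b\le a+q$, apply (a). Otherwise, by (a), w.o.p. both defining paths lie between the minimizers from $(2^a,\pm2^ak^2)$ to $(2^b,0)$. By (B2), the mean distance between these two minimizers is at most $2^{a+1}k^2$ at every index. By Markov's inequality, their directions at level $a+q$ differ by more than $1$ with probability at most $2^{1-q}k^2$. Finally, by (a), the direction of the minimizer from the origin changes by at most $q\ln k$ between levels $a+q$ and $a$. ∎

We next enclose minimizers between sums of independent variables. Given levels $a_0>a_1>\cdots$, put $\Phi_j=\Phi_{a_j,a_{j-1}}$ and $\zeta_j=\Phi_j(0)$. The maps $\Phi_j$ are independent. Define the *upper and lower chains* from $\theta$ by

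$$\Theta^\pm_0=\theta,\qquad\Theta^\pm_j=\Phi_j(\Theta^\pm_{j-1}\pm\eta)\pm\eta .$$

Each chain has independent increments, distributed as $\zeta_j\pm2\eta$. Call a path *guided* if its directions $\theta_j$ at the levels $a_j$ satisfy

$$\Phi_j(\theta_{j-1}-\eta)-\eta\le\theta_j\le\Phi_j(\theta_{j-1}+\eta)+\eta\quad\text{for all }j.$$

A guided path with $\theta\le\theta_0\le\theta'$ stays between the lower chain from $\theta$ and the upper chain from $\theta'$. W.o.p., every minimizer from the origin with $|\theta_0|\le k^2$ is guided. To see this, apply Lemma 3.1(c) to the integers in $[-k^3,k^3]$, and use (B1) and Lemma 3.1(a).

**Lemma 3.2.** *If $b-a\le7k^{2/3}$, then w.o.p. the path that defines $\Phi_{a,b}(\theta)$ stays in the cone $|g_i/i-\theta|\le k^{0.45}$.*

*Proof.* Take $\theta=0$. Divide the levels from $b$ to $a$ into at most $8k^{4/9}$ steps of length at most $k^{2/9}$. By Lemma 3.1, the corresponding $\zeta_j$ are w.o.p. bounded by $2k^{2/9}\ln k$. They are symmetric, so Hoeffding's inequality shows that w.o.p. a chain moves by at most $C\eta k^{4/9}$. Lemma 3.1(a) controls the indices between the chosen levels.

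It follows that w.o.p. the minimizer from the origin with final direction $k^{0.445}$ has $0\le g_i/i\le2k^{0.445}$ for $2^a\le i\le2^b$. The mirror statement holds for final direction $-k^{0.445}$. By (B1), the path in the lemma lies between these two. ∎

We now fix the levels
$$b_j=k-j^3\quad(q\le j<J),\qquad b_J=0,\qquad J=\lfloor k^{1/3}\rfloor .$$
Consecutive levels differ by at most $7k^{2/3}$. Unless stated otherwise, chains run along these levels and $\zeta_j=\Phi_{b_j,b_{j-1}}(0)$.

**Lemma 3.3.** *Uniformly in $j$, we have $V_j:=\sum_{i>j}\operatorname{Var}\zeta_i=2\kappa b_j\ln2+o(k)$.*

*Proof.* Since $V_j$ is monotone, we may assume that $b:=b_j\ge\varepsilon k$ for a fixed $\varepsilon>0$. Write $V=V_j$. For even $n\in[2^b,2^{b+1})$, let $u_n$ be the first increment of the minimizer from $(0,0)$ to $(n,0)$. We compute $\mathbb Eu_n^2$ in two ways.

By (B3), w.o.p. $u_n$ lies between the final values of the lower and upper chains started at level $b$ from $-\ln k$ and $\ln k$. Let $G\ge0$ be the difference of these values. Then $\mathbb EG\le2\ln k+4\eta J\le k^{0.4}$. Lemmas 3.1(b) and 3.2 give
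$$\mathbb E\Big(\sum_{i>j}\zeta_i\Big)^4\le3V^2+k^{0.9}V+1,$$
so $\|G\|_4\le C\sqrt{V+k}$. Therefore $\|G\|_2\le\|G\|_1^{1/3}\|G\|_4^{2/3}=o(\sqrt{V+k})$. Lemma 3.1(b) makes the exceptional event negligible, and we obtain, uniformly in $n$,
$$\mathbb Eu_n^2=V+o(V+k).\tag{4}$$

Next let $U(y)$ be the least energy from $(2,y)$ to $(n+2,0)$, and let $u(y)$ be the first increment of the minimizer. Then $u:=u(0)$ has the law of $u_n$. The function $U(y)-y^2/2$ is concave, $U'(y)=-u(y)$ almost everywhere, and $y+u(y)$ is nondecreasing.

Fix an integer $|y|\le k^2$. By (B2) and Lemma 3.1(a), w.o.p. $u(y)$ is within $q\ln k$ of the average of the first $2^q$ increments. The minimizers from $y$ and from $0$ are ordered, and their mean distance is at most $|y|$ at every index. So w.o.p. their averages differ by at most $1$. Monotonicity extends the resulting bound to real $y$. Thus w.o.p. $|u(y)-u|\le\eta$, and hence
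$$|U(y)-U(0)+uy|\le\eta|y|\qquad(|y|\le k^2).$$

Now $\Omega_{n+2}-\Omega_n=\mathbb EY$, where
$$Y=U(0)-\min_{x,y}\Big\{\tfrac12x^2+\tfrac12(y-x)^2+B_1(x)+B_2(y)+U(y)\Big\}.$$
W.o.p., both the minimizing pair and the pair $(u,2u)$ lie in $[-k^2,k^2]^2$, and $|B_i(x)|\le(1+|x|)\ln k$ for $i=1,2$ and all $x$. The maximum of $uy-\frac12x^2-\frac12(y-x)^2$ is $u^2$, attained at $(u,2u)$. So w.o.p.
$$Y=u^2+O(\eta|u|+\eta^2).$$
Always $0\le Y\le g_3^2/2+|B_1(g_1)|+|B_2(g_2)|$, where $g$ is the minimizer of length $n+2$. By Lemma 3.1(b), the exceptional event is again negligible. With (4), this gives
$$\Omega_{n+2}-\Omega_n=V+o(V+k).$$

Sum over the $2^{b-1}$ values of $n$. By (B4), the left side sums to $(\kappa\ln2+o(1))\,b\,2^b$, which proves the lemma. ∎

For $\lambda\ge0$ and $\tau>0$ put
$$p_\tau(\lambda)=\mathbb P\big(2\sqrt{\kappa\tau\ln2}\,|Z|\ge\lambda\big).$$

**Proposition 3.4.** *Run chains from level $b_j$ to level $b_{j'}$, where $b_j-b_{j'}=(\tau+o(1))k$. Let $0\le\theta'-\theta=(\lambda+o(1))\sqrt k$.*

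(a) *With probability at least $p_\tau(\lambda)-o(1)$, the upper chain from $\theta'$ ends at most $k^{0.48}$ above the lower chain from $\theta$.*

(b) *With probability at least $1-p_\tau(\lambda)-o(1)$, the lower chain from $\theta'$ ends strictly above the upper chain from $\theta$.*

*Proof.* In either case consider the difference of the two chains, and stop when it first falls to $k^{0.46}$ or below. Before that time, the next map is evaluated at two arguments whose cones in Lemma 3.2 are disjoint. The minimizers restricted to these cones depend on Brownian increments over disjoint intervals, so they are independent. W.o.p. they equal the unrestricted minimizers.

Hence, with probability $1-o(1)$, the difference agrees up to the stopping time with a walk whose independent increments are distributed as $\zeta_i'-\zeta_i\pm4\eta$, where $\zeta_i'$ is an independent copy of $\zeta_i$. The total drift of this walk is $o(\sqrt k)$. Its total variance is $(4\kappa\tau\ln2+o(1))k$ by Lemma 3.3. Lindeberg's condition follows from Lemmas 3.1(b) and 3.2. By the invariance principle and the reflection principle, the probability of stopping tends to $p_\tau(\lambda)$. This proves (b).

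In case (a), the difference is always nonnegative, and its conditional mean increases by $4\eta$ per step. Given the history up to stopping, its final mean is at most $k^{0.46}+4\eta J$. Markov's inequality proves (a). ∎

Part (a) leaves a gap that still grows with $k$. The next result closes it.

**Proposition 3.5.** *Let $b=b_j=(\tau+o(1))k$ with $\tau>0$. Then $\Psi_{1,b}(\theta')-\Psi_{1,b}(\theta)\to0$ in probability, uniformly over $0\le\theta'-\theta\le2k^{0.48}$.*

*Proof.* Choose levels $b=a_0>\dots>a_{100}>a_{101}=1$, all but the last among the $b_i$, with consecutive differences $(\tau/101+o(1))k$. Let $\Psi$ be any of the maps $\Psi_{a_i,a_{i-1}}$. Proposition 3.4(a) with $\lambda=0$ shows that, with probability $1-o(1)$,
$$\Psi(2k^{0.49})-\Psi(0)\le2k^{0.48}.$$
For the last map we pass from level $0$ to level $1$ by Lemma 3.1(a).

Let $0<w\le k^{0.49}$. The interval $[0,2k^{0.49}]$ contains at least $k^{0.49}/w$ nonoverlapping intervals of length $w$. By (B2), the increments of $\Psi$ over these intervals are identically distributed. On the event above, at most a fraction $2k^{-0.005}$ of them exceed $wk^{-0.005}$. Therefore, uniformly in $y$ and $w$,
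$$\mathbb P\big(\Psi(y+w)-\Psi(y)>wk^{-0.005}\big)=o(1).\tag{5}$$

Take $\theta=0$ by (B2). Run the lower chain from $\theta$ and the upper chain from $\theta'$ along $a_0,\dots,a_{100}$. By (5) and Lemma 3.1(c), with probability $1-o(1)$ each step turns a gap $w$ into a gap of at most $(w+2\eta)k^{-0.005}+3\eta$. After 100 steps the gap is at most $5\eta$.

The final positions of the chains are independent of $\Psi_{1,a_{100}}$, and w.o.p. they enclose the directions of both minimizers. One more application of (5) bounds the gap at level $1$ by $5\eta k^{-0.005}$, which tends to $0$. ∎

## 4 Coalescence of Production Plans

The theorem of Komlós, Major and Tusnády [12] provides a Brownian motion $W$ such that
$$\mathbb P\Big(\max_{v\le n}|S(v)-\sigma W(v)|>C\ln n+x\Big)\le Ce^{-cx}\qquad\text{for all }n\ge1,\ x\ge0.$$
Combine this with Bernstein's inequality and the usual bound on Brownian oscillations. With probability at least $1-T^{-2}$, for all arguments in $[0,T^2]$,

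$$|S(v)-S(u)|\le C\sqrt{k\max(|v-u|,T)},\qquad |S(v)-\sigma W(u)|\le Ck\ \text{ if }|u-v|\le1.\tag{6}$$

Put $\rho_m=T^{3/2}\sqrt{mk}$.

**Lemma 4.1.** *There are deterministic numbers $e_m$, with $e_1=0$, and an event $\mathcal R$ of probability at least $1-1/T$, on which (6) and the following hold. Suppose that $m\le L$, $0\le s<t\le T^2$ and $\ell=(t-s)/m\in[T/2,2T]$. Then every cycle of every $m$-optimal plan from $s$ to $t$ has length $\ell+o(T)$. Moreover, with $z=t-s-mT$,*
$$F_m(s,t)=(T-\tfrac12)(t-s)+\frac{z^2}{2m}+e_m+O\big(\rho_m+\sqrt T|z|\big).\tag{7}$$

*Proof.* By (6), cycle $i$ contributes at most $C\ell_i\sqrt{k\max(\ell_i,T)}$ to $|X|$. Separating the cycles longer than $4T$ gives
$$|X|\le C(t-s)\sqrt{kT}+C\sqrt{k/T}\sum_i(\ell_i-\ell)^2.\tag{8}$$
Comparison with a plan of nearly equal cycles shows that an $m$-optimal plan has $\sum(\ell_i-\ell)^2\le CmT^{3/2}\sqrt k=o(T^2)$. This proves the first claim.

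Let $\Gamma$ be the minimum of
$$\tfrac12\sum_i(\ell_i-\ell)^2+\sigma\sum_i\int_{t_{i-1}}^{t_i}(u-t_{i-1})\,dW(u)$$
over real $s=t_0\le\dots\le t_m=t$ with all $\ell_i\le2\ell$. The second sum equals $\sum_i\ell_iW(t_i)-\int_s^tW(u)\,du$. By the first claim, $m$-optimal plans satisfy the constraint. Conversely, real plans can be rounded down to integers. So (2) and (6) give
$$F_m(s,t)=(T-\tfrac12)(t-s)+\frac{z^2}{2m}+\Gamma+O(mTk),$$
and $mTk\le\rho_m$.

The Gaussian variables in the minimum have variance at most $CmT^3$. Gaussian concentration and a union bound give $|\Gamma-\mathbb E\Gamma|\le C\rho_m$ for all $m,s,t$, outside an event of probability $T^{-2}$.

By Brownian scaling, $\mathbb E\Gamma=\ell^2\psi_m(\ell^{-1/2})$. Here $\psi_m(\varepsilon)$ is the expected minimum for $\ell=1$ with the noise multiplied by $\varepsilon$. For $\ell=1$ the noise is bounded by
$$\sigma\int_0^m\max_{0\le v\le2}|W(u+v)-W(u)|\,du .$$
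Thus $\psi_m$ is $Cm$-Lipschitz, and $\psi_m(0)=0$. With $e_m=T^2\psi_m(T^{-1/2})$, it follows that $|\mathbb E\Gamma-e_m|\le Cm\sqrt T|\ell-T|=C\sqrt T|z|$. ∎

The *path* of a plan from $0$ is $g_i=(t_i-iT)/\Delta$. The *direction* of an $m$-cycle plan is $g_m/m$.

**Lemma 4.2.** *The following hold on $\mathcal R$.*

(a) *If $2\le m\le L$ and $|t-mT|\le2T/3$, every $m$-optimal plan from $0$ to $t$, with direction $\theta$, satisfies $|g_i-i\theta|\le Ci^{1/2}(mLk)^{1/4}$ for all $i$.*

(b) *If $t$ is of exact order $TL/\sqrt k$, the number $m$ of cycles in any optimal plan for horizon $t$ satisfies $|t-mT|\le(\frac12+o(1))T$.*

*Proof.* (a) The setup $t_i$ minimizes $F_i(0,y)+F_{m-i}(y,t)$ over $y$. Compare it with $y=\lfloor it/m\rfloor$ using (7). For $w=|t_i-it/m|$ we obtain $w^2/(2i)\le C\rho_m+C\sqrt Tw$, so $w\le C\sqrt{i\rho_m}$. Now use $\rho_m\le C\Delta^2\sqrt{mLk}$.

(b) The bound (8) also holds with $T$ in place of $\ell$, for any number of cycles. Comparison with $\lfloor t/T\rfloor$ nearly equal cycles shows that all cycles of an optimal plan have length $T+o(T)$. So (7) applies to $m-1$, $m$ and $m+1$.

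We claim that $e_{m+1}-e_m=O(\rho_m)$. Apply (7) to
$$F_{m+1}(0,t')=\min_y\{F_1(0,y)+F_m(y,t')\},\qquad t'=\lfloor(m+1)T\rfloor .$$
The minimum is attained at $y=T+o(T)$. The quadratic terms are nonnegative, and they are $O(1)$ at $y=\lfloor T\rfloor$. The claim follows. Hence, with $z=t-mT$,
$$F_{m+1}(0,t)-F_m(0,t)=\frac{T^2}2-\frac{t^2}{2m(m+1)}+O(\rho_m+\sqrt T|z|).$$
This difference is nonnegative, and the corresponding difference for $m-1$ is nonpositive. Therefore
$$|z|\le(\tfrac12+o(1))T+Cm(\rho_m+\sqrt T|z|)/T .$$
Since $m\rho_m/T=O(Tk^{-1/4})$ and $m=o(\sqrt T)$, this proves (b). ∎

We couple the two models by setting
$$B_i(x)=\Delta^{-1/2}\big(W(iT+\Delta x)-W(iT)\big),\qquad|x|\le L/2,$$
and extending each $B_i$ independently. These are independent Brownian motions. Let $M$ be the largest power of two not exceeding $Lk^{-0.6}$.

**Lemma 4.3.** *W.o.p., the path $g$ of every $M$-optimal plan from $0$ with direction $|\theta|\le k^{0.505}$ has the following properties.*

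(a) *Its direction at level $b_q$ is within $k^{0.4}$ of $\theta$.*

(b) *It is guided along $b_q,\dots,b_J$.*

(c) *If $2\le b=b_j\le k/4$ and $y$ is its direction at level $b$, then*
$$\Psi_{1,b}(y-1)-1/k\le g_2/2\le\Psi_{1,b}(y+1)+1/k .$$

*Proof.* *Step 1: optimal plans nearly minimize $H$.* Fix a power of two $m\le M$ and a deterministic direction $\theta$ such that $mT+m\Delta\theta$ is an integer, $|\theta|\le k^3$ and $m|\theta|\le L/4$. Let $f$ be a real path from $(0,0)$ to $(m,m\theta)$ with all $|f_i|\le L/2$. Consider the plan $t_i=\lfloor iT+\Delta f_i\rfloor$, and write
$$\sum_i\ell_iS(t_i)=T\sum_iS(t_i)+\sum_i(\ell_i-T)S(t_i).$$
In the first sum on the right, replace $S$ by $\sigma W$ using (6). Bound the second sum by the Cauchy–Schwarz inequality and $|S(t_i)|\le C\sqrt{mTk}$. Since $\sigma T\Delta^{1/2}=\Delta^2$, formula (2) shows that the cost of the plan is a term independent of $f$ plus $\Delta^2(H(f)+R(f))$, where
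$$|R(f)|\le Cm\sqrt{k(Q(f)+m)/L}.\tag{9}$$

Let $f^0$ be the straight line, $\gamma$ the minimizer of $H$, and $g$ the path of any $m$-optimal plan with these endpoints. W.o.p. all three stay in $[-L/2,L/2]$, by (B3) and Lemma 4.2(a). By (B2), (B4) and Brownian scaling, w.o.p. every $f$ with these endpoints satisfies
$$H(f)-H(f^0)\ge\tfrac12\big(Q(f)-Q(f^0)\big)-mk\ln k .$$
Also, (9) gives $|R(f)|\le Q(f)/4+Cmk$. Comparing $\gamma$ and $g$ with $f^0$ therefore yields $Q(\gamma),Q(g)\le Cm(k\ln k+\theta^2)$. Comparing $g$ with the rounding of $\gamma$ now gives
$$H(g)\le H(\gamma)+\mathcal E,\qquad \mathcal E=Cm^{3/2}L^{-1/2}k^{1/2}(k\ln k+\theta^2)^{1/2}.\tag{10}$$

*Step 2: near-minimizers are close to minimizers.* Fix $0<i<m$ and put $\phi=\sqrt{\mathcal E/i}$. Let $\gamma^\pm$ minimize $H(f)\mp\phi f_i$. Then $H(g)-\phi g_i\ge H(\gamma)-\phi\gamma_i^+$, and similarly for $\gamma^-$. So (10) gives
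$$g_i,\gamma_i\in[\gamma_i^--\phi i,\ \gamma_i^++\phi i].\tag{11}$$
Apply (B2) to a tent function with its peak at $i$. It shows that $\gamma_i^\pm$ has the law of $\gamma_i\pm\phi i(1-i/m)$. There are two consequences.

- If $i=m/2$, then w.o.p. $|g_i/i-\theta|\le2\phi+\ln k$.
- The interval in (11) has mean length at most $4\phi i$. Hence, if $\phi=O(k^{-A})$ for every $A$, then w.o.p. $|g_i-\gamma_i|\le i/k$.

*Step 3: descent through the levels.* At each level choose a grid of $O(k^3)$ directions as in Step 1, with gaps at most $1$. The conclusions above, and Lemma 3.1(c), hold w.o.p. at all grid points. By Remark 2.1, the first $m$ cycles of our plan lie between $m$-optimal plans for the two neighboring grid directions.

For (a), descend one level at a time. If $m\le M$ and $|\theta|\le k^{0.51}$, then $\mathcal E/m\le Ck^{0.71}$. Each step therefore changes the direction by at most $k^{0.36}$. There are at most $q^3$ steps, so the direction remains in the stated range and (a) follows.

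For (b), take $m=2^{b_j}$ and $i=2^{b_{j+1}}$. Then
$$\mathcal E/i\le Ck^4\,2^{7(j+1)^2-j^3/2},$$
which is $O(k^{-A})$ for every $A$ because $j\ge q$. So at grid points $g_i/i$ is within $1/k$ of $\Psi_{b_{j+1},b_j}(\theta)$. Lemma 3.1(a) shows inductively that the directions stay in $[-k^2,k^2]$, and Lemma 3.1(c) gives (b).

For (c), take $m=2^b\le L^{1/4}$ and $i=2$. Then $\mathcal E\le Ck^4L^{-1/8}$, and the same argument applies. ∎

A forecast horizon requires first decisions that are exactly equal. The next lemma supplies this.

**Lemma 4.4.** *Let $t^-\le t^+$ be integers within $T/4$ of $MT$. Let $x,y$ and $x',y'$ be the setups $t_1,t_2$ of the earliest $M$-optimal plans from $0$ to $t^-$ and to $t^+$. For fixed $\varepsilon\in(0,1)$,*
$$\mathbb P(x\ne x',\ y'-y\le\varepsilon\Delta)\le C\varepsilon+o(1),$$
*where $C$ does not depend on $\varepsilon$.*

*Proof.* We first show that few periods can serve as setups. Let $r=\lceil T^{2/3}\rceil$ and $\beta=r^{-1/2}$, and define
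$$A_v^\pm=\min_{1\le j\le r}\frac{S(v\pm j)-S(v)}{j}.$$
Call $v$ a *candidate* if $A_v^++A_v^-\ge-3\beta$.

On $\mathcal R$, suppose that $v$ is optimally placed between setups $s$ and $t$, each at distance $T+o(T)$ from it. Put $I=D(t)-D(v)=T+o(T)$. Nonnegativity of (3) gives
$$(v-s\pm j)\big(D(v\pm j)-D(v)\big)\ge\pm jI .$$
Hence $A_v^++A_v^-\ge I/(v-s+r)-I/(v-s-r)\ge-3\beta$, so $v$ is a candidate.

Let $P_\pm(w)=\mathbb P(A_v^\pm\ge w)$. For a random walk $Y$, Kac's identity [11] states that $\mathbb E\max_{0\le j\le n}Y_j=\sum_{j=1}^n\mathbb E(Y_j)_+/j$. Taking differences in $n$ and reversing time gives
$$\mathbb E\Big(\min_{1\le j\le n}Y_j\Big)_+=\mathbb E(Y_n)_+/n .$$
Choose $c_0>0$ such that each of $\pm(d_0-1)$ is at least $2c_0$ with probability at least $c_0$. Apply the identity with $n=r+1$ and steps $\pm(d_u-1)-w$, where $w\le c_0$. Conditioning on the first step gives
$$c_0^2P_\pm(w)\le\mathbb E\big(\pm S(r+1)/(r+1)-w\big)_+ .$$
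For $w>c_0$, use $P_\pm(w)\le\mathbb P(\pm S(r)\ge rw)$ instead. Fourth moment bounds now give $P_\pm(w)\le C(\beta+|w|)$ for all $w$, and $P_\pm(w)\le C\beta^4/w^3$ for $w>0$. Since $A_v^+$ and $A_v^-$ are independent,
$$\mathbb P(v\text{ is a candidate})\le\frac1\beta\int_{\mathbb R} P_+(w)P_-(-w-4\beta)\,dw\le C\beta^2=C/r .$$

Let $\chi(s)$ be the setup $t_1$ of the earliest $M$-optimal plan from $s$ to $t^-+s$, and put $\delta=\lceil4\varepsilon\Delta\rceil$. The function $\chi$ is nondecreasing. On $\mathcal R$, its values for $0\le s\le T+\delta$ are candidates in $[T/2,3T]$. The number of $s\in[0,T)$ with $\chi(s)\ne\chi(s+\delta)$ is then at most $\delta$ times the number of these candidates. By stationarity of the demands,
$$\mathbb P(\chi(0)\ne\chi(\delta))\le C\delta/r+\mathbb P(\mathcal R^c)\le C\varepsilon+o(1).$$

It remains to show that $x=x'$ when $\mathcal R$ holds, $\chi(\delta)=\chi(0)$ and $y'-y\le\varepsilon\Delta$. Suppose that $x'>x$. By Remark 2.1, the earliest plan from $\delta$ to $t^-$ also has the setups $x,y$. So (3) is nonnegative for the neighbors $\delta$ and $y$. Since $x-\delta$ and $D(y)-D(x')$ are both $T+o(T)$, this implies $D(x')-D(x)\ge(x'-x)/2$.

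Replacing the neighbors by $0$ and $y'$ adds to (3) the amount
$$\delta\big(D(x')-D(x)\big)-(x'-x)\big(D(y')-D(y)\big)\ge(x'-x)(\delta/2-2\varepsilon\Delta)\ge0 .$$
Thus $x$ is at least as good as $x'$ between $0$ and $y'$. This contradicts the choice of the earliest plan to $t^+$. ∎

**Proposition 4.5.** *Fix $\lambda>0$. Let $t^\pm$ be integers with $(t^\pm-MT)/(M\Delta)=\pm(\lambda/2+o(1))\sqrt k$.*

(a) *With probability at least $p_1(\lambda)-o(1)$, the earliest $M$-optimal plans from $0$ to all $t\in[t^-,t^+]$ have the same first decision.*

(b) *With probability at least $1-p_1(\lambda)-o(1)$, every $M$-optimal plan from $0$ that ends at or before $t^-$ has a smaller first decision than every one that ends at or after $t^+$.*

*Proof.* By Lemma 4.3, w.o.p. the $M$-optimal plans to $t^\pm$ reach level $b_q=(1-o(1))k$ with their directions changed by at most $k^{0.4}$, and they are guided from there. Proposition 3.4(b), run down to level $0$, separates their first decisions. Remark 2.1 extends this to the other endpoints and proves (b).

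For (a), fix $\tau\in(0,1/4)$ and a level $b=b_j=(\tau+o(1))k$. By Proposition 3.4(a), with probability at least $p_{1-\tau}(\lambda)-o(1)$, both directions at level $b$ lie between chain values that are at most $k^{0.48}$ apart. These chain values are independent of $\Psi_{1,b}$. By Proposition 3.5 and Lemma 4.3(c), the setups $t_2$ of the two earliest plans then differ by at most $\varepsilon\Delta$, outside an event of probability $o(1)$.

By Lemma 4.4, the first decisions agree with probability at least $p_{1-\tau}(\lambda)-C\varepsilon-o(1)$. Let $\varepsilon,\tau\to0$. Remark 2.1 covers the endpoints between $t^-$ and $t^+$. ∎

## 5 Solution Procedure and the Limit Law

**Algorithm 5.1.** Set $N=2\lceil T\rceil+1$.

1. For each $t\in[N-2\lceil T\rceil,N]$, find all optimal first decisions for horizon $t$.
2. If these sets have a common element $\hat x$, and $D(N)-D(N-\lceil T\rceil)>\mu T/2$, return $\hat x$ and $\hat N=N$. Otherwise increase $N$ by one and go to step 1.

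We put $\hat N=\infty$ if the algorithm does not stop.

Suppose that the demand condition in step 2 holds. Then, for any continuation of the demands and any horizon $t\ge N$, an optimal plan has some $t_i$ in $[N-2\lceil T\rceil,N]$. Otherwise a new setup at $N-\lceil T\rceil$ would save more than $K$. The part of the plan before $t_i$ can be replaced by an optimal one that begins with $\hat x$. Thus
$$N^\circ\le N^*\le\hat N .$$

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, with $\Lambda$ as in (1), each of $N^\circ/\Lambda$, $N^*/\Lambda$ and $\hat N/\Lambda$ converges in distribution to $1/|Z|$. In particular, the algorithm stops with probability tending to one, and $\hat N/N^\circ\to1$ in probability. The decision it returns satisfies*
$$\frac{\hat x-T}{(\sigma T/\mu)^{2/3}\sqrt{(2\kappa/3)\ln T}}\Longrightarrow Z .$$

*Proof.* Fix $\lambda>0$ and a small $\varepsilon>0$. Put $N=\lfloor TL/(\lambda\sqrt k)\rfloor$ and $n=\lceil N/T\rceil+1$, so that $L/n=(\lambda+o(1))\sqrt k$. Work on $\mathcal R$.

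Consider any optimal plan for a horizon $t=N+O(T)$. By Lemma 4.2(b), it has $m=n+O(1)$ cycles, with $|t/T-m|\le\frac12+o(1)$. By Lemma 4.2(a), its first $M$ cycles have direction
$$\frac{g_M}M=(t/T-m)\frac Lm+O(k^{0.425})=\big(\lambda(t/T-m)+o(1)\big)\sqrt k .\tag{12}$$

*Upper bound.* By (12), these directions lie within $\pm\frac12(1+\varepsilon)\lambda\sqrt k$ for all the horizons examined in step 1. Replace the first $M$ cycles of each plan by the earliest $M$-optimal plan with the same endpoint, and apply Proposition 4.5(a). The demand condition in step 2 holds by (6). Therefore
$$\mathbb P(\hat N\le N)\ge p_1((1+\varepsilon)\lambda)-o(1).$$

*Lower bound.* The two horizons $\lfloor(n\pm(\frac12-\varepsilon))T\rfloor$ are at least $N$, and all their optimal plans have $n$ cycles. By (12), their directions at $M$ are $\pm((\frac12-\varepsilon)\lambda+o(1))\sqrt k$. By Proposition 4.5(b), with probability at least $1-p_1((1-3\varepsilon)\lambda)-o(1)$ these horizons share no optimal first decision. Therefore
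$$\mathbb P(N^\circ\le N)\le p_1((1-3\varepsilon)\lambda)+o(1).$$

Let $\varepsilon\to0$. Each of the three horizons is at most $N$ with probability tending to $p_1(\lambda)$. Equivalently, each of them, divided by $TL/(2\sqrt{\kappa k\ln2})$, converges to $1/|Z|$. This normalization is asymptotic to $\Lambda$, since $k\ln2\sim\frac13\ln T$. Also $\mathbb P(N^\circ\le y\Lambda<\hat N)\to0$ for every $y>0$, which gives the claim about the ratio.

Finally, when $\hat N\le N$, the decision $\hat x$ is optimal for the horizon $\lfloor nT\rfloor$. By (12) and Lemma 4.3, w.o.p. on this event $(\hat x-T)/\Delta$ lies between the final values of the lower and upper chains started at level $b_q$ from $\mp k^{0.44}$. The difference of these values has mean $o(\sqrt k)$. By Lemma 3.3 and Lindeberg's theorem, each of them is asymptotically normal with variance $2\kappa k\ln2\sim(2\kappa/3)\ln T$. Letting $\lambda\to0$ makes $\mathbb P(\hat N\le N)$ arbitrarily close to one and completes the proof. ∎

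## 6 Applications

### 6.1 Single-Item Production Planning

In [13], a forecast horizon is defined relative to a class of possible continuations, such as bounded integer demands. For any class of nonnegative continuations that contains the actual one, the minimal horizon lies between $N^\circ$ and $N^*$. Theorem 5.1 therefore gives the following.

**Corollary 6.1.** *Under Assumptions 2.1 and 2.2, the minimal forecast horizon relative to any such class obeys (1).*

Thus restricting the possible future does not shorten the horizon to first order.

The limit law has a heavy tail. A forecast of length $y\Lambda$ fails to settle the first lot with limiting probability $\mathbb P(|Z|<1/y)$, which is about $\sqrt{2/\pi}/y$ for large $y$. In the limit, the forecast needed for 95% certainty is about $10.8$ times the median one. This ratio depends neither on $\kappa$ nor on the demand law.

### 6.2 Equipment Replacement

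Suppose that a new machine costs $K$, has no salvage value, and must process the workload $d_u$ in period $u$. Suppose also that the operating cost per unit of work rises by $h$ with each period of age. Apart from terms that do not depend on the decisions, a machine bought in period $s$ and replaced in period $t$ costs $c(s,t)$.

**Corollary 6.2.** *In this replacement problem without discounting, under Assumptions 2.1 and 2.2 on the workloads and the price, the minimal forecast horizon for the first replacement date obeys (1). The date returned by Algorithm 5.1 has the normal limit of Theorem 5.1.*

## 7 Conclusion

For undiscounted lot sizing with i.i.d. demands and a large setup cost, the minimal forecast horizon has exact order $T^{4/3}/\sqrt{\ln T}$. After scaling, its square has the law of the meeting time of two Brownian motions. The coalescence criterion for solvability thus takes a quantitative form in this model, and a simple regeneration test uses asymptotically the least possible amount of data.

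The theorem is asymptotic. Its error terms involve powers of $\ln T$, so it does not establish accuracy for small order intervals. We have not determined the numerical value of $\kappa$, and we have not treated discounting or dependent demands.
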